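# On the Wasserstein distance between a point process and a singular mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butez, Dallaporta and García-Zelada bound the expected $p$-Wasserstein cost between a random measure and its mean by $p$-th moments of counting statistics, when the mean is comparable to Lebesgue measure. We determine what becomes of this bound for an arbitrary doubling mean. The order of the moments has a critical value $s_p\in[1,p]$, which we express through Poincaré inequalities: the bound holds in all balls for orders below $s_p$ and fails above. On the Vicsek set and on the Sierpiński gasket and carpet, the global bound holds at $s_p$ itself. This gives the sharp hyperuniformity threshold for optimal transport on these sets, and the exact order $N^{-s_p/2}$ of the cost for $N$ independent points.

## 1 Introduction

Let $\mu_N$ be the empirical measure of $N$ independent points with law $m$. When $m$ is uniform on $[0,1]^d$, the order of $\mathbb E[W_p^p(\mu_N,m)]$ is classical [AKT, Le]. It is $N^{-p/2}$ for $d=1$, $(\log N/N)^{p/2}$ for $d=2$, and $N^{-p/d}$ for $d\ge3$. Singular laws are less well understood. If balls of radius $r$ have mass of order $r^\alpha$, with $\alpha<2p$, the general theory [DSS, WB] gives only

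$$cN^{-p/\max(\alpha,2)}\le \mathbb E[W_p^p(\mu_N,m)]\le CN^{-1/2}.$$

Independence can be replaced by bounds on counting statistics. Butez, Dallaporta and García-Zelada [BDG] obtain the best possible transport cost when the number of points in a cube fluctuates, in $L^p$, slightly less than the perimeter of the cube. They assume that the mean has a density bounded above and below, and they observe that this assumption can be dropped for $p=1$.

What replaces the perimeter when $p>1$ and the mean has no such density?

We answer this for every doubling mean. Let $\sigma(t)$ be the growth exponent of the $L^t$ Poincaré constant of $m$ between two scales, and let $s'$ denote the conjugate of $s$. Whether moments of order $s$ control $W_p$ is decided by the equation

$$p=s\,\sigma(s'). \tag{1}$$

For Lebesgue measure $\sigma\equiv1$, so $s=p$. On the classical fractals the solution $s_p$ lies strictly between $1$ and $p$. Thus $W_p$ is not dual to the energy of exponent $p'$, as it is in Euclidean space. For instance, on the Vicsek set, where $\alpha=\log5/\log3$, we obtain

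$$\mathbb E[W_p^p(\mu_N,m)]\asymp N^{-\frac{\alpha+p-1}{2\alpha}}\qquad(p>1).$$

For $p=2$ the exponent is $0.841\ldots$, whereas the Dirichlet form of Brownian motion leads to $0.811\ldots$

Section 2 contains the definitions and Section 3 the general results. They are applied to specific means in Section 4 and compared with earlier work in Section 5. The proofs occupy Sections 6 and 7 and the appendix.

## 2 Background

### 2.1 Doubling means and cells

Let $S$ be a compact metric space with at least two points and diameter less than $1$. We write $|x-y|$ for its distance. Let $m$ be a probability measure with support $S$ which is *doubling*: $m(2B)\le Cm(B)$ for every open ball $B$. Here $AB$ is the ball with the same center as $B$ and $A$ times its radius. Constants depend only on the exponents and on the constants in the hypotheses.

We write $f_B$ for the $m$-average of $f$ on $B$, $m_{x,r}$ for the normalized restriction of $m$ to $B(x,r)$, and $\Omega^u$ for the open $u$-neighborhood of $\Omega$. Doubling and Fubini's theorem give, for $F\ge0$,

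$$\int_\Omega\int F\,dm_{x,u}\,dm(x)\le C\int_{\Omega^u}F\,dm. \tag{2}$$

A *cell system* of a ball $B$ of radius $R$ is a sequence of finite Borel partitions $\mathcal P_0=\{B\},\mathcal P_1,\dots,\mathcal P_K$ of $B$. Each refines or equals the previous one, and the cells of $\mathcal P_k$ have diameter at most $r_k=2^{1-k}R$.

If $\mu$ is a random measure on $B$ with mean $Nm|_B$, where $N>0$, we set

$$\overline\mu=\frac{\mu(B)}{m(B)}\,m|_B,\qquad 
\delta_k(s)=\Bigg(\sum_{Q\in\mathcal P_k}\frac{m(Q)}{m(B)}\,\mathbb E\Big|\frac{\mu(Q)}{\mathbb E\mu(Q)}-1\Big|^s\Bigg)^{1/s}.$$

Cells with $m(Q)=0$ are almost surely $\mu$-null and are ignored.

We call $m$ *$\alpha$-regular* if $m(B(x,r))\asymp r^\alpha$ for $r\le1$. In that case $S$, viewed as a ball of radius $1$, has cell systems of any length with $m(Q)\asymp r_k^\alpha$ for all $Q\in\mathcal P_k$ [HyK]. We call these systems *regular*.

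### 2.2 Wasserstein distance

Fix $p>1$. For measures of equal mass, $W_p^p$ is the infimum of $\int|x-y|^p\,d\Pi$ over their couplings $\Pi$. A *dual pair* consists of continuous functions $f,G$ on $S$ with

$$f(y)-f(x)\le|x-y|^p+G(x)\qquad(x,y\in S). \tag{3}$$

In particular $G\ge0$. Kantorovich duality says that $W_p^p(\nu_1,\nu_0)$ is the supremum of $\int f\,d(\nu_1-\nu_0)-\int G\,d\nu_0$ over dual pairs. A constant in front of $G$ does no harm.

**Lemma 1.** *Let $C_1\ge1$. If $\int f\,d(\nu_1-\nu_0)\le C_1\int G\,d\nu_0+Z$ for every dual pair, then $W_p^p(\nu_1,\nu_0)\le(pC_1)^pZ$.*

### 2.3 The Poincaré exponent

For a bounded Borel function $f$ and $t\in(1,\infty)$, put

$$\mathcal E_t(f,r,\Omega)=\int_\Omega\int|f(x)-f(y)|^t\,dm_{x,r}(y)\,dm(x).$$

We say that $m$ satisfies $\mathrm P(t,\sigma)$ if there are $A,C$ such that, for every $f$, every ball $B$ of radius $R$ and every $r\le R$,

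$$\frac1{m(B)}\int_B|f-f_B|\,dm\le C\Big(\frac Rr\Big)^{\sigma}\Big(\frac{\mathcal E_t(f,r,AB)}{m(B)}\Big)^{1/t}.$$

Let $\sigma(t)$ be the infimum of such $\sigma$, with $\inf\emptyset=\infty$. Testing with Lipschitz functions shows that $\sigma(t)\ge1$. Define

$$s_p=\sup\big(\{1\}\cup\{s>1:\ s\,\sigma(s')<p\}\big)\in[1,p].$$

We say that $m$ satisfies $\mathrm{Cap}(t,\sigma)$ if, for every ball $B$ of radius $R$ and every $r\le R$, there is a function $\psi$ with

$$1_B\le\psi\le1_{2B},\qquad \mathcal E_t(\psi,r,S)\le C(r/R)^{\sigma t}m(B).$$

If both $\mathrm P(t,\sigma)$ and $\mathrm{Cap}(t,\sigma)$ hold, testing with the cutoffs of a small ball shows that $\sigma(t)=\sigma$.

**Lemma 2.** *If $\mathrm P(t,\sigma)$ holds, there is $A_0$ such that, for all $f$, $\Omega$ and $r\le R$,*

$$\mathcal E_t(f,R,\Omega)\le C(R/r)^{\sigma t}\,\mathcal E_t(f,r,\Omega^{A_0R}).$$

Both lemmas are proved in the appendix. We also use $D_rf(x)=\int|f(x)-f(z)|\,dm_{x,r}(z)$. Averaging the triangle inequality over $z\in B(x,r)$ gives

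$$|f(x)-f(y)|\le C\big(D_{2r}f(x)+D_{2r}f(y)\big)\qquad\text{if }|x-y|\le r. \tag{4}$$

By Jensen's inequality, $\int_\Omega(D_rf)^t\,dm\le\mathcal E_t(f,r,\Omega)$.

## 3 Results

A ball of a fractal may be disconnected, so we allow mass to travel through a neighborhood of it. This is the role of $\lambda$ below. When $B=S$ we have $\lambda=0$.

**Theorem 3.** *Let $1<s<s_p$. There are $A,C$ with the following property. Let $B$ be a ball with a cell system, let $\mu$ be a random measure on $B$ with mean $Nm|_B$, and let $\lambda=Nm|_{AB\setminus B}$. Then*

$$\mathbb E\big[W_p^p(\mu+\lambda,\overline\mu+\lambda)\big]\le C\,Nm(B)\Big(r_K^{p/s}+\sum_{k=0}^Kr_k^{p/s}\,\delta_k(s)\Big)^s. \tag{5}$$

For $s=1$, inequality (5) is the usual multiscale bound, valid for every mean. For $s=p$ and Lebesgue measure, it is the bound of [BDG]. The range in Theorem 3 is sharp for every doubling measure.

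**Theorem 4.** *If $s>s_p$, there are no constants $A,C$ for which (5) holds in all balls, even when $\mu$ is required to be a point process.*

The capacity condition lets us reach the borderline (1) and gives a matching lower bound.

**Theorem 5.** *Assume $\mathrm P(t,\sigma)$ and $\mathrm{Cap}(t,\sigma)$, and let $s=t'$ and $p=s\sigma$. Set*

$$[f]=\sup_{r>0}r^{-\sigma}\mathcal E_t(f,r,S)^{1/t},\qquad\|\nu\|_*=\sup\Big\{\int f\,d\nu:\ f\text{ bounded Borel},\ [f]\le1\Big\}.$$

1. *Every probability measure $\nu\ll m$ satisfies $W_p^p(\nu,m)\le C\|\nu-m\|_*^s$.*
2. *If moreover $\nu\le\Lambda m$, then $W_p^p(\nu,m)\ge c\Lambda^{1-s}\|\nu-m\|_*^s$.*
3. *Inequality (5) holds for $B=S$ and this value of $s$.*

We can now identify the substitute for the perimeter.

**Corollary 6.** *In the setting of Theorem 5, suppose that $m$ is $\alpha$-regular, and put*

$$\gamma_p=1-\frac p{\alpha s}.$$

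*Let $\gamma\in[0,1)$ with $\gamma\ne\gamma_p$. For an integer $N\geq1$, take a regular cell system with $K$ the largest index such that $Nr_K^\alpha\ge1$. Let $X$ be a point process with mean $Nm$ such that, for all cells $Q$,*

$$\big(\mathbb E|X(Q)-\mathbb EX(Q)|^s\big)^{1/s}\le C_0\,(\mathbb EX(Q))^\gamma. \tag{6}$$

*Then*

$$\mathbb E\big[W_p^p(X,\overline X)\big]\le C\begin{cases}N^{1-p/\alpha}&\text{if }\gamma<\gamma_p,\\ N^{1-s(1-\gamma)}&\text{if }\gamma>\gamma_p.\end{cases}$$

*In both cases the order is attained by processes of $N$ points satisfying (6), with $C_0$ independent of $N$. For $\gamma=1/2$ it is attained by independent points.*

No configuration of $N$ points has cost of smaller order than $N^{1-p/\alpha}$. So the perimeter $n^{1-1/d}$ of a cube containing $n$ points on average has to be replaced by $n^{\gamma_p}$.

## 4 Application to some specific means

### 4.1 Means with a density

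Suppose that $m$ satisfies the usual $(1,t)$-Poincaré inequality for Lipschitz functions, with $t=p'$. Applying it to a Lipschitz regularization of $f$ at scale $r$ gives $\mathrm P(t,1)$, and Lipschitz cutoffs give $\mathrm{Cap}(t,1)$. Theorem 5 then yields (5) with $s=p$.

This recovers the main theorem of [BDG], apart from its explicit dependence on the density bounds. It also covers Muckenhoupt $A_{p'}$ densities on a cube [FKS], such as $|x_1|^a$ with $-1<a<1/(p-1)$.

At the other extreme, if $S$ is disconnected, then $\sigma\equiv\infty$ and $s_p=1$.

### 4.2 The Vicsek set, the gasket and the carpet

Let $S$ be the Vicsek set, the Sierpiński gasket or the planar Sierpiński carpet. Let $m$ be its normalized Hausdorff measure, which is $\alpha$-regular with $1<\alpha<2$. Let $\beta(t)$ be its $t$-walk dimension, whose defining properties are recalled in Section 7. The walk dimension of Brownian motion is $d_w=\beta(2)>2$.

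**Proposition 7.** *On each of these sets and for every $p>1$, the exponent $s_p$ is the unique solution of $(s-1)\beta(s')=p$. Theorem 5 and Corollary 6 apply with $s=s_p$, and $0<\gamma_p<1/2$. The empirical measure of $N$ independent points satisfies*

$$\mathbb E[W_p^p(\mu_N,m)]\asymp N^{-s_p/2}.$$

*On the Vicsek set,*

$$s_p=1+\frac{p-1}\alpha,\qquad \gamma_p=\frac{\alpha-1}{\alpha+p-1}.$$

*On the Vicsek set and on the gasket, $s_2/2>2/d_w$.*

### 4.3 The quadratic cost

For $t=2$, the quantity $[f]^2$ is comparable to the Dirichlet form of Brownian motion [GHL]. The corresponding cost exponent is $p=d_w$. Thus, for bounded densities on these three sets,

$$W_{d_w}^{d_w}(\nu,m)\asymp\|\nu-m\|_{H^{-1}}^2.$$

Likewise $\mathbb E[W_{d_w}^{d_w}(\mu_N,m)]\asymp1/N$, and Jensen's inequality gives $\mathbb E[W_2^2(\mu_N,m)]\le CN^{-2/d_w}$. On the Vicsek set and the gasket, Proposition 7 shows that this bound loses a power of $N$. On all three sets, the quadratic cost is governed by the $t$-energy for the exponent $t>2$ solving $\beta(t)=2(t-1)$.

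## 5 Related results and comments

The closest work is [BDG], which raises the question of more general metric spaces. For stationary processes, whose mean is Lebesgue measure, sharper summability conditions are known when $p=2$ [HL, LY].

The case $s=1$ of (5) underlies [DSS, FG, WB]; see [Z] for a recent version with general kernels. Niles-Weed and Berthet [NB] showed that bounds of the type $s=p$ fail for general densities and that the type $s=1$ then takes over. Theorems 3 and 4 locate each doubling mean between these two cases.

For $\sigma=1$, parts 1 and 2 of Theorem 5 are the comparisons with negative Sobolev norms of [Lo, Pe, Le]. The inequalities on fractals that we use come from the theory of $t$-energies [KZ, HPS, Ki, BC, MS]. To our knowledge, relation (1) and the rates in Proposition 7 are new.

Several tools are borrowed. Lemma 1 is a convex-combination argument of the kind used in [GT]. Slicing a function by its values is Maz'ya's truncation method, and (4) is a pointwise inequality in the style of Hajłasz; see [HaK] for both. The stopping time and the covering below are Calderón–Zygmund and Whitney constructions.

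Three points are left open.

- We do not decide the case $s=s_p$ for a general doubling mean.
- Theorem 4 uses all balls. Sharpness on $S$ alone is proved in the setting of Corollary 6.
- For $\gamma=\gamma_p$, our upper bound has an extra factor $(\log N)^s$. As in [BDG], this factor is not optimal for independent points in a square.

## 6 Proofs

### 6.1 Proof of Theorem 3

Condition (3) directly controls only those increments of $f$ at distance $r$ that exceed $r^p$. We use the Poincaré inequality to control the smaller ones in $L^t$. A stopping time then removes the large ones.

By homogeneity we take $N=1$. Let $t=s'$ and $\Phi(u)=\min(u^t,u)$. This function is increasing, satisfies $\Phi(2u)\le2^t\Phi(u)$, and is comparable to a convex function. Fix a dual pair $(f,G)$.

**Step 1 – Regularity at every scale.** Put

$$J(r,\Omega)=r^p\int_\Omega\int\Phi\Big(\frac{|f(x)-f(y)|}{r^p}\Big)dm_{x,r}(y)\,dm(x).$$

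We claim that there is $A$ such that, if $B$ has radius $R$,

$$J(r,B)\le C\int_{AB}G\,dm\qquad(0<r\le4R). \tag{7}$$

Increasing $s$ increases $\Phi$. Since $s<s_p$, we may therefore assume in this step that $s\sigma(t)<p$. Choose $\sigma>\sigma(t)$ with $\sigma t<p(t-1)$.

For $a>0$ and $j\in\mathbb Z$, let $f^{(j)}=\min((f-ja)_+,a)$. Write $u=|f(x)-f(y)|$. The numbers $|f^{(j)}(x)-f^{(j)}(y)|$ lie in $[0,a]$ and sum to $u$, and all but at most two equal $0$ or $a$. Hence

$$\sum_j|f^{(j)}(x)-f^{(j)}(y)|^t\asymp\min(u^t,a^{t-1}u)=a^t\Phi(u/a).$$

Take $a=r^p$ and $L\ge2$. Apply Lemma 2 to each $f^{(j)}$ between the scales $r/L$ and $r$, and sum over $j$:

$$r^{p(t-1)}J(r,\Omega)\le CL^{\sigma t}\int_{\Omega^{A_0r}}\int\min\big(u^t,r^{p(t-1)}u\big)\,dm_{x,r/L}(y)\,dm(x).$$

If $u\le2(r/L)^p$, then $u^t\le2^t(r/L)^{pt}\Phi(u/(r/L)^p)$. Otherwise (3) gives $u\le2(G(x)+G(y))$. Using (2), we obtain

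$$J(r,\Omega)\le CL^{\sigma t-p(t-1)}J(r/L,\Omega^{A_0r})+CL^{\sigma t}\int_{\Omega^{(A_0+1)r}}G\,dm.$$

Fix $L$ so large that the first coefficient is at most $1/2$, and iterate from $\Omega=B$. All the sets that appear lie in $AB$, with $A=1+8(A_0+1)$. Since $J\le2\|f\|_\infty$ at every scale, the remainder tends to zero. This proves (7).

**Step 2 – Stopping.** Let $M=\mu(B)/m(B)$, and suppose first that $M\ge1/2$. Let $h_k$ equal $\mu(Q)/m(Q)$ on each $Q\in\mathcal P_k$, and put

$$\mathcal G=\int G\,d(\overline\mu+\lambda),\qquad Y=\sum_{k=0}^Kr_k^{p/s}\|h_k-1\|_{L^s(B,m)}.$$

Then $\int_{AB}G\,dm\le2\mathcal G$. We show that

$$\int f\,d(\mu-\overline\mu)\le C\big(\mathcal G+Y^s+\mu(B)r_K^p\big). \tag{8}$$

Let $f_k,G_k$ be the averages of $f,G$ on the cells of $\mathcal P_k$. Averaging (3) in either variable gives

$$f\le f_k+r_k^p+G_k,\qquad f_k\le f+r_k^p+G. \tag{9}$$

If $G_0>r_0^p$, the first inequality gives $\int f\,d(\mu-\overline\mu)\le2G_0\mu(B)\le2\mathcal G$, which proves (8).

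Otherwise, let $\tau(x)$ be the first $k\ge1$ with $G_k(x)>r_k^p$, and let $\tau(x)=K+1$ if there is none. Then

$$r_k^p\,m(\tau=k)\le\int_{\{\tau=k\}}G\,dm\qquad(1\le k\le K). \tag{10}$$

Define

$$F_k=(f_k-f_{k-1})1_{\{\tau>k\}}+2r_{k-1}^p1_{\{\tau=k\}},\qquad\tilde f=f_0+\sum_{k=1}^KF_k.$$

Each $F_k$ is constant on the cells of $\mathcal P_k$, and $\tilde f=f_{\tau-1}+2r_{\tau-1}^p1_{\{\tau\le K\}}$. By (9),

$$f-2r_K^p\le\tilde f\le f+G+3r_{\tau-1}^p.$$

Together with (10), this gives

$$\int f\,d(\mu-\overline\mu)\le\sum_{k=1}^K\int_BF_k\,(h_k-M)\,dm+C\mathcal G+C\mu(B)r_K^p. \tag{11}$$

**Step 3 – The increments.** By (4), $|f_k-f_{k-1}|$ is at most a constant times the sum of the averages of $D_{2r_{k-1}}f$ over the cells of $\mathcal P_k$ and $\mathcal P_{k-1}$. Jensen's inequality and (7) yield

$$r_k^p\int_B\Phi\big(|f_k-f_{k-1}|/r_k^p\big)\,dm\le CJ(2r_{k-1},B)\le C\mathcal G.$$

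On $\{\tau>k\}$, averaging (3) in both variables gives $|f_k-f_{k-1}|\le2r_{k-1}^p$. On that set $\Phi$ is therefore comparable to the $t$-th power. Using (10) for the second term of $F_k$, we get

$$\|F_k\|_t^t\le Cr_k^{p(t-1)}\mathcal G,\qquad\text{that is,}\qquad\|F_k\|_t\le Cr_k^{p/s}\mathcal G^{1/t}.$$

Since $M$ is the average of $h_k$, we have $\|h_k-M\|_s\le2\|h_k-1\|_s$. The sum in (11) is thus at most $C\mathcal G^{1/t}Y\le C(\mathcal G+Y^s)$. This proves (8).

**Step 4 – Conclusion.** By Lemma 1, when $M\ge1/2$,

$$W_p^p(\mu+\lambda,\overline\mu+\lambda)\le C\big(Y^s+\mu(B)r_K^p\big). \tag{12}$$

When $M<1/2$, leave $\lambda$ in place. The cost is at most $r_0^p\mu(B)\le2^sr_0^pm(B)|M-1|^s\le2^sY^s$, so (12) still holds. Finally, Minkowski's inequality gives

$$(\mathbb EY^s)^{1/s}\le m(B)^{1/s}\sum_kr_k^{p/s}\delta_k(s),$$

and (5) follows. ∎

### 6.2 Proof of Theorem 4

Suppose that (5) holds for some $s>s_p$. We use it to improve the best Poincaré exponent, which is a contradiction. Let $B$ be a ball of radius $R$ and let $U=AB$.

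**Step 1 – A deterministic inequality.** Let $h$ vanish outside $B$, with $\int h\,dm=0$ and $|h|\le\eta\le1$. Choose a fair sign, and then $n$ independent points with law $(1\pm h)m|_B/m(B)$. This point process has mean $Nm|_B$, with $N=n/m(B)$.

For a fixed cell system, the law of large numbers gives $\limsup_n\delta_k(s)\le\eta$. Divide (5) by $N$, let $n\to\infty$, and then let $K\to\infty$. We get

$$W_p^p\big((1+h)m|_U,m|_U\big)\le C\,m(B)R^p\eta^s. \tag{13}$$

**Step 2 – The exponent $\sigma(t)$ is finite for every $t$.** For each $\varepsilon>0$, any two points of $B$ are joined by a chain in $U$ with steps shorter than $\varepsilon$. Otherwise $U$ splits into two open sets at distance at least $\varepsilon$, each meeting $B$ in positive measure. A perturbation $h=\eta h_0$ which changes their masses then costs at least $c\eta\varepsilon^p$. Since $s>1$, this contradicts (13) as $\eta\to0$.

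Let $r\le R$ and $L=R/r$. Cover $U$ by the balls $B_i$ of radius $r/10$ centered on a maximal $r/10$-separated subset of $U$. By doubling, there is $D$ such that there are at most $CL^D$ of these balls, each of mass at least $cL^{-D}m(B)$.

Call two balls neighbors if their centers are within $3r/10$. For neighbors, and also for $i=j$, the average of $|f(x)-f(y)|$ over $B_i\times B_j$ is at most

$$CL^{D/t}\big(\mathcal E_t(f,r,2U)/m(B)\big)^{1/t}.$$

Any two balls meeting $B$ are joined by a path of at most $CL^D$ neighbors. Summing along such paths, and using the bounded overlap of the $B_i$, gives $\mathrm P(t,D+D/t)$.

**Step 3 – Improving the exponent.** Choose $s_1\in(s_p,s)$ and put $t=s_1'$. By the definition of $s_p$, we have $\sigma(t)\ge p/s_1$. Take any $\sigma>\sigma(t)$.

Given $f$, $r\le R$ and $L=R/r$, put

$$\eta=L^{-p/s},\qquad e=\operatorname{sign}(f-f_B),\qquad h=\tfrac\eta2(e-e_B)1_B.$$

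By (13), there is a coupling $\Pi$ of $(1+h)m|_U$ and $m|_U$ with cost at most $Cm(B)r^p$. Moreover,

$$\frac\eta2\int_B|f-f_B|\,dm=\int fh\,dm\le\int|f(x)-f(y)|\,d\Pi.$$

Let $\Pi_0$ be the part of $\Pi$ where $|x-y|\le r$. For $j\ge1$, let $\Pi_j$ be the part where $2^{j-1}r<|x-y|\le2^jr$. Only indices with $2^j\le4AL$ occur.

The mass of $\Pi_j$ is at most $C2^{-jp}m(B)$. This follows from the cost bound for $j\ge1$ and from doubling for $j=0$. Both marginals of $\Pi_j$ are at most $2m|_U$. By (4), Hölder's inequality and Lemma 2,

$$\begin{aligned}\int|f(x)-f(y)|\,d\Pi_j&\le C\big(2^{-jp}m(B)\big)^{1/s_1}\mathcal E_t(f,2^{j+1}r,U)^{1/t}\\&\le C\,2^{j(\sigma-p/s_1)}m(B)^{1/s_1}\mathcal E_t(f,r,A'B)^{1/t},\end{aligned}$$

where $A'$ does not depend on $B$ or $r$.

Sum over $j$ and divide by $\eta\,m(B)$. We obtain $\mathrm P(t,\sigma-p/s_1+p/s)$. For $\sigma$ close to $\sigma(t)$, this exponent is smaller than $\sigma(t)$, a contradiction. ∎

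### 6.3 Proof of Theorem 5

Both comparisons follow from one covering lemma, in which the scale varies from point to point.

**Lemma 8.** *Let $f$ be bounded and Borel, $\Gamma$ a finite measure and $\varepsilon>0$. Suppose that*

$$\int_B|f-f_B|\,dm\le C_0\big(u^pm(B)+\Gamma(AB)\big)$$

*for every ball $B$ of radius $u\ge\varepsilon$. Then $S$ has a finite cover by balls $B_i=B(x_i,u_i)$ with the following properties, where $c_i=f_{2B_i}$.*

- *(a) $\sum_iu_i^pm(B_i)\le C(\Gamma(S)+\varepsilon^p)$.*
- *(b) The balls $3B_i$ have bounded overlap, and two of them which meet have comparable radii.*
- *(c) $\Gamma(2B_i)+\int_{2B_i}|f-c_i|\,dm\le Cu_i^pm(B_i)$.*
- *(d) $|c_i-c_j|\le C(u_i+u_j+|x_i-x_j|)^p$.*

*Proof.* Put $v(x,u)=u^pm(B(x,u))$ and

$$\rho(x)=\inf\big\{r\ge\varepsilon:\ \Gamma(B(x,u))\le v(x,u+r)\text{ for all }u>0\big\}.$$

If $r$ is admissible for $x$, then $r+2|x-y|$ is admissible for $y$. So $\rho$ is $2$-Lipschitz.

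If $\rho(x)>2\varepsilon$, then $\rho(x)/2$ is not admissible. Hence there is $R_x\ge\rho(x)/2$ with $v(x,R_x)<\Gamma(B(x,R_x))$. These radii are bounded. Vitali's lemma gives disjoint balls $B(y_j,R_{y_j})$ such that each such $x$ lies in some $B(y_j,3R_{y_j})$ with $R_x\le2R_{y_j}$. Therefore

$$\int\rho^p\,dm\le(2\varepsilon)^p+C\sum_jv(y_j,R_{y_j})\le C\big(\varepsilon^p+\Gamma(S)\big). \tag{14}$$

Take a maximal disjoint family of balls $B(x_i,\rho(x_i)/100)$, which is finite, and let $u_i=\rho(x_i)/20$. Since $\rho$ is $2$-Lipschitz, the $B_i$ cover $S$ and $\rho\asymp u_i$ on $3B_i$. Doubling gives (b), and (14) gives (a).

For $u\ge\rho(x)$, we have $\Gamma(B(x,Au))\le v(x,(A+2)u)\le Cv(x,u)$. So the mean oscillation of $f$ on $B(x,u)$ is at most $Cu^p$. By doubling, both bounds extend to $u\ge\rho(x)/20$, which proves (c).

For (d), double the radii around $x_i$ and $x_j$ until they are of order $u_i+u_j+|x_i-x_j|$, and sum the geometric series of oscillations. ∎

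**Step 1 – Cutoffs.** Let $B$ have radius $R$, and let $\psi^{(r)}$ be given by $\mathrm{Cap}(t,\sigma)$. By Lemma 2,

$$\mathcal E_t(\psi^{(r)},r',S)\le C(r'/R)^{\sigma t}m(B)\qquad(r'\ge r).$$

Each $\mathcal E_t(\cdot,r',S)^{1/t}$ is a continuous seminorm on $L^t(m)$. A weak limit point as $r\to0$ thus has a Borel version $\psi$ with

$$1_B\le\psi\le1_{2B},\qquad[\psi]^t\le CR^{-\sigma t}m(B). \tag{15}$$

**Step 2 – The upper bound.** Let $(f,G)$ be a dual pair and put $\mathcal G=\int G\,dm+\varepsilon^p$. By (3), Lemma 8 applies with $\Gamma=Gm$. Averaging (3) and using (c), we have $f\le a_i:=c_i+Cu_i^p$ on $2B_i$.

Let $\psi_i$ be the cutoff (15) of $B_i$, and put

$$\tilde f=\frac{\sum_ia_i\psi_i}{\sum_i\psi_i}.$$

The denominator is at least $1$. We have $\tilde f\ge f$, and $\int(\tilde f-f)\,dm\le C\mathcal G$ by (a) and (c).

For $|x-y|<r\le\min_iu_i$, use the identity

$$\tilde f(x)-\tilde f(y)=\frac{\sum_i\big(a_i-\tilde f(y)\big)\big(\psi_i(x)-\psi_i(y)\big)}{\sum_i\psi_i(x)}.$$

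Every index involved satisfies $x\in3B_i$. By (b) and (d), there are boundedly many such indices, and $|a_i-\tilde f(y)|\le Cu_i^p$ for each of them. Hence

$$r^{-\sigma t}\mathcal E_t(\tilde f,r,S)\le C\sum_iu_i^{(p-\sigma)t}m(B_i).$$

The relation $p=s\sigma$ is equivalent to $(p-\sigma)t=p$. So the right side is at most $C\mathcal G$, by (a). Lemma 2 extends this bound to all $r$, and thus $[\tilde f]^t\le C\mathcal G$. It follows that

$$\int f\,d(\nu-m)\le[\tilde f]\,\|\nu-m\|_*+\int(\tilde f-f)\,dm\le C\big(\mathcal G+\|\nu-m\|_*^s\big).$$

Let $\varepsilon\to0$ and apply Lemma 1. This proves part 1.

**Step 3 – The lower bound.** Let $[f]<\infty$, and put $\Gamma(\Omega)=\varepsilon^{-\sigma t}\mathcal E_t(f,\varepsilon,\Omega)$. Then $\Gamma(S)\le[f]^t$. For a ball $B$ of radius $u\ge\varepsilon$, $\mathrm P(t,\sigma)$ gives

$$\int_B|f-f_B|\,dm\le C\big(u^pm(B)\big)^{1/s}\Gamma(AB)^{1/t}.$$

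By Young's inequality, Lemma 8 applies.

Let $i(x)$ be the first index with $x\in B_i$, and put $H(x)=|f(x)-c_{i(x)}|+u_{i(x)}^p$. By (a), (c) and (d),

$$\int H\,dm\le C\big([f]^t+\varepsilon^p\big),\qquad|f(x)-f(y)|\le C\big(|x-y|^p+H(x)+H(y)\big).$$

Integrate against an optimal coupling and let $\varepsilon\to0$:

$$\int f\,d(\nu-m)\le C\big(W_p^p(\nu,m)+\Lambda[f]^t\big).$$

Replacing $f$ by its multiples and optimizing gives $\|\nu-m\|_*\le C\Lambda^{1/t}W_p^p(\nu,m)^{1/s}$. This is part 2.

**Step 4 – Random measures.** Keep the notation of Section 6.1, with $B=S$. By (4), $\|f_k-f_{k-1}\|_t\le Cr_k^\sigma[f]$. Since

$$\int f\,(h_K-M)\,dm=\sum_{k=1}^K\int(f_k-f_{k-1})(h_k-M)\,dm,$$

we get $\|(h_K-M)m\|_*\le CY$. If $M\ge1/2$, part 1 gives

$$W_p^p(h_Km,Mm)\le CM^{1-s}Y^s\le CY^s.$$

Transport inside the finest cells gives $W_p^p(\mu,h_Km)\le Mr_K^p$. So (12) holds, and Step 4 of Section 6.1 completes the proof. ∎

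### 6.4 Proof of Corollary 6

By (6), $\delta_k(s)\le C(Nr_k^\alpha)^{\gamma-1}$. The sum in (5) is therefore at most

$$CN^{\gamma-1}\sum_{k\le K}r_k^{\alpha(\gamma-\gamma_p)}.$$

This geometric sum is dominated by its last term if $\gamma<\gamma_p$ and by its first if $\gamma>\gamma_p$. Since $r_K\asymp N^{-1/\alpha}$, the upper bound follows.

For small $c$, any $N$ balls of radius $cN^{-1/\alpha}$ cover at most half of the mass of $m$. So every configuration of $N$ points has cost at least $c'N^{1-p/\alpha}$. It remains to find processes of $N$ points satisfying (6) whose cost is at least $cN^{1-s(1-\gamma)}$.

Fix a ball $B_0$ with $m(2B_0)<1$, and let $h=1_{B_0}-m(B_0)$. The cutoff (15) shows that $\|hm\|_*>0$. Let $\nu=(1\pm N^{\gamma-1}h)m$, with a fair sign.

Order the cells of $\mathcal P_K$ so that the descendants of each cell are consecutive. Assign to them consecutive intervals of $[0,N)$, of lengths $N\nu(Q)$. Take $\xi$ uniform on $[0,1)$. For each $j=0,\dots,N-1$, place one point in the cell whose interval contains $\xi+j$, with law $\nu$ conditioned on that cell.

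Given the sign, the resulting process $X$ has mean $N\nu$, and $|X(Q)-N\nu(Q)|\le1$ for all cells. Hence $\mathbb EX=Nm$ and

$$|X(Q)-Nm(Q)|\le1+N^\gamma m(Q)\le C(Nm(Q))^\gamma.$$

Convexity of $W_p^p$ and part 2 of Theorem 5 give

$$\mathbb E[W_p^p(X,Nm)]\ge N\,\mathbb E[W_p^p(\nu,m)]\ge cN^{1-s(1-\gamma)}.$$

For independent points, binomial moment bounds give (6) with $\gamma=1/2$. The conditional mean of $X/N$ given $X(B_0)$ is $(1+\zeta h)m$, where

$$\zeta=\frac{X(B_0)/N-m(B_0)}{m(B_0)(1-m(B_0))}.$$

This measure has bounded density, and $\mathbb E|\zeta|^s\asymp N^{-s/2}$. The same convexity argument applies. ∎

## 7 Proof of Proposition 7

**Step 1 – The graph inequalities.** Let $V_n$ be the usual graph approximation of $S$ at scale $b^{-n}$, where $b=2$ for the gasket and $b=3$ otherwise. Its degrees are bounded, and $b^{-n}$ times its graph distance is comparable to the distance in $S$.

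For each $t\in(1,\infty)$, the $t$-walk dimension $\beta=\beta(t)$ has the following two properties. They hold uniformly in $n$ and in graph balls $B$ of radius $1\le L\le\operatorname{diam}V_n$:

$$\sum_B|w-w_B|^t\le CL^\beta\sum_{AB}|\nabla w|^t\quad\text{for all }w,\qquad\min_{1_B\le w\le1_{2B}}\sum_{V_n}|\nabla w|^t\le CL^{\alpha-\beta}. \tag{16}$$

Sums of $|\nabla w|^t$ run over edges. For the carpet, (16) is a theorem of Murugan and Shimizu [MS]. We recall why it holds on the other two sets, whose cells meet only at corners.

On the Vicsek set, $\beta=\alpha+t-1$; compare [BC]. The first inequality is Hölder's inequality along a geodesic. For the second, prescribe the values $0$ or $1$ at the corners of the cells of graph diameter about $L/C$. Interpolate linearly along their half-diagonals, and extend by constants on the branches. The energy is $O(L^{1-t})$.

On the gasket, [HPS] provides $\kappa_t>1$ such that the minimal $t$-energy on $V_n$ with prescribed corner values is comparable to $\kappa_t^{-n}$ times the $t$-th power of their oscillation. Put $2^\beta=3\kappa_t$. Minimal extensions give the second inequality. For the first, consider a cell $j$ levels above $V_n$ on which $w$ has energy $E$. Summing over nested cells bounds the oscillation of $w$ there by $C(\kappa_t^jE)^{1/t}$, and the cell has about $3^j$ vertices.

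**Step 2 – From graphs to $S$.** Choose $b^{-n}$ to be a small multiple of $r$. Apply the first inequality of (16) to the averages of $f$ on the balls of radius $Cb^{-n}$ around the vertices. Their differences, and the oscillations of $f$ within these balls, are controlled by $\mathcal E_t(f,r,\cdot)$. This gives $\mathrm P(t,\beta/t)$.

For the capacity condition, cover $B$ by boundedly many much smaller balls. Take the maximum of their graph cutoffs, and extend it to $S$ by its value at a nearest vertex. When $r$ is comparable to $R$, use $1_B$ instead. This gives $\mathrm{Cap}(t,\beta/t)$. Hence $\sigma(t)=\beta(t)/t$.

**Step 3 – Solving (1).** Take a ball whose radius $L$ is a small fixed multiple of $b^n$. By the two inequalities (16), the minimal $\ell^t$ norm of the gradient of a cutoff is comparable to $L^{\alpha/t-\sigma(t)}$. Comparing norms on a set of $O(L^\alpha)$ edges gives

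$$0\le\sigma(t)-\sigma(t_1)\le\alpha(1/t-1/t_1)\qquad(t<t_1).$$

On each of the three sets, Hölder's inequality along geodesics also gives $\beta(t)\le\alpha+t-1$.

Consequently $s\mapsto s\sigma(s')=(s-1)\beta(s')$ is continuous and strictly increasing, and lies between $s$ and $1+\alpha(s-1)$. It takes the value $p$ exactly once, at $s_p$. Since $1\le\sigma(t)<\alpha<2$, we have

$$\gamma_p=1-\sigma(s_p')/\alpha\in(0,1/2).$$

Corollary 6 with $\gamma=1/2$ gives the rate for independent points. The Vicsek formulas follow from $\beta(t)=\alpha+t-1$. There, $s_2/2>2/d_w$ reduces to $(\alpha+1)^2>4\alpha$.

**Step 4 – The strict inequality on the gasket.** Let $s=s_2<2$ and $t=s'$. Let $w_0$ be the ordinary harmonic function with corner values $(1,0,0)$. For a cell, let $\ell^2$ be the sum of the squared differences of $w_0$ between its corners.

The harmonic extension maps have eigenvalues $3/5$ and $1/5$ modulo constants. The three subcells therefore satisfy

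$$\ell_i^2=\ell^2\,\frac{5+4\cos\varphi_i}{25},$$

where the angles $\varphi_i$ differ by $2\pi/3$. The three ratios have mean $1/5$ and are never all equal. Strict concavity and compactness give $\theta<1$ with $\sum_i\ell_i^s\le3(\theta/\sqrt5)^s\ell^s$. Iterating,

$$\|\nabla w_0\|_{\ell^s(V_n)}\le C\big(3^{1/s}\theta/\sqrt5\big)^n.$$

Every $w$ with the same corner values satisfies $\sum\nabla w\,\nabla w_0=2(3/5)^n$. Apply Hölder's inequality with $w$ the minimizer of the $t$-energy, and let $n\to\infty$. We obtain

$$2^{\sigma(t)}=(3\kappa_t)^{1/t}\le\theta\sqrt5<2^{d_w/2}.$$

Thus $s_2/2=1/\sigma(t)>2/d_w$. ∎

## 8 Appendix: Proofs of the two preliminary lemmas

*Proof of Lemma 1.* Let $\theta=1/C_1$ and $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Duality gives $W_p^p(\nu_\theta,\nu_0)\le\theta Z$. Leaving the common mass $\theta\nu_1$ in place gives

$$W_p(\nu_1,\nu_\theta)\le(1-\theta)^{1/p}W_p(\nu_1,\nu_0)\le(1-\theta/p)\,W_p(\nu_1,\nu_0).$$

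The triangle inequality then yields $W_p(\nu_1,\nu_0)\le(p/\theta)\,W_p(\nu_\theta,\nu_0)$. ∎

*Proof of Lemma 2.* Let $o_u(x)=\int|f-f_{B(x,u)}|\,dm_{x,u}$. Put $H=D_rf+\sum_uo_u$, where $u$ runs over the numbers $2^{-i}R$ in $[r,2R]$. Comparing averages on successive balls gives

$$|f(x)-f(y)|\le C\big(H(x)+H(y)\big)\qquad\text{if }|x-y|<R.$$

By (2), $\mathcal E_t(f,R,\Omega)\le C\int_{\Omega^R}H^t\,dm$. By $\mathrm P(t,\sigma)$ and (2),

$$\|o_u\|_{L^t(\Omega^R)}\le C(u/r)^\sigma\,\mathcal E_t\big(f,r,\Omega^{(2A+1)R}\big)^{1/t}.$$

The same bound with $u=r$ holds for $D_rf$. Summing the geometric series proves the lemma. ∎

## References

- [AKT] M. Ajtai, J. Komlós, G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).
- [BC] F. Baudoin, L. Chen, Sobolev spaces and Poincaré inequalities on the Vicsek fractal, *Ann. Fenn. Math.* 48 (2023).
- [BDG] R. Butez, S. Dallaporta, D. García-Zelada, On the Wasserstein distance between a hyperuniform point process and its mean, arXiv:2404.09549.
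- [DSS] S. Dereich, M. Scheutzow, R. Schottstedt, Constructive quantization: approximation by empirical measures, *Ann. Inst. H. Poincaré Probab. Stat.* 49 (2013).
- [FG] N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, *Probab. Theory Related Fields* 162 (2015).
- [FKS] E. Fabes, C. Kenig, R. Serapioni, The local regularity of solutions of degenerate elliptic equations, *Comm. Partial Differential Equations* 7 (1982).
- [GHL] A. Grigor'yan, J. Hu, K.-S. Lau, Heat kernels on metric measure spaces and an application to semilinear elliptic equations, *Trans. Amer. Math. Soc.* 355 (2003).
- [GT] M. Goldman, D. Trevisan, Convergence of asymptotic costs for random Euclidean matching problems, *Probab. Math. Phys.* 2 (2021).
- [HaK] P. Hajłasz, P. Koskela, Sobolev met Poincaré, *Mem. Amer. Math. Soc.* 145 (2000).
- [HL] M. Huesmann, T. Leblé, The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes, arXiv:2404.18588.
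- [HPS] P. E. Herman, R. Peirone, R. S. Strichartz, $p$-energy and $p$-harmonic functions on Sierpinski gasket type fractals, *Potential Anal.* 20 (2004).
- [HyK] T. Hytönen, A. Kairema, Systems of dyadic cubes in a doubling metric space, *Colloq. Math.* 126 (2012).
- [Ki] J. Kigami, Conductive homogeneity of compact metric spaces and construction of $p$-energy, *Mem. Eur. Math. Soc.* 5 (2023).
- [KZ] S. Kusuoka, X. Y. Zhou, Dirichlet forms on fractals: Poincaré constant and resistance, *Probab. Theory Related Fields* 93 (1992).
- [Le] M. Ledoux, On optimal matching of Gaussian samples, *J. Math. Sci.* 238 (2019).
- [Lo] G. Loeper, Uniqueness of the solution to the Vlasov–Poisson system with bounded density, *J. Math. Pures Appl.* 86 (2006).
- [LY] R. Lachièze-Rey, D. Yogeshwaran, Hyperuniformity and optimal transport of point processes, arXiv:2402.13705.
- [MS] M. Murugan, R. Shimizu, First-order Sobolev spaces, self-similar energies and energy measures on the Sierpiński carpet, *Comm. Pure Appl. Math.* 78 (2025).
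- [NB] J. Niles-Weed, Q. Berthet, Minimax estimation of smooth densities in Wasserstein distance, *Ann. Statist.* 50 (2022).
- [Pe] R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance, arXiv:1104.4631.
- [WB] J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, *Bernoulli* 25 (2019).
- [Z] A. Zighem, Sharp comparisons of Wasserstein distances with their sliced variants, arXiv:2612.02888.
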